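\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
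\newcommand{\bfx}{\mathbf{x}}
\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cpd}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rrank}{rank_{\mathrm R}}
\DeclareMathOperator{\lrank}{rank_{\mathrm L}}
\DeclareMathOperator{\krank}{k}
\DeclareMathOperator{\rkrank}{k_{\mathrm R}}
\DeclareMathOperator{\lkrank}{k_{\mathrm L}}
\DeclareMathOperator{\diag}{diag}

\title{Uniqueness of the quaternion canonical polyadic decomposition:\\ a short proof from Sylvester's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quaternion Canonical Polyadic Decomposition (Q-CPD) represents a third-order quaternion array by two quaternion factor matrices and a real middle factor matrix. Flamant, Luciani, Miron and Zniyed gave five Kruskal-type sufficient conditions for its uniqueness, by reduction to the theory of complex block term decompositions. This paper gives a short, self-contained proof of their theorem, with all five conditions treated at once. The only tool is Sylvester's rank inequality. One induction shows that if $n$ terms sum to zero and no nonempty proper subsum vanishes, then the three factor ranks add up to at most $n+1$. Uniqueness follows by counting terms. The argument also carries the third-order uniqueness criterion of Lovitz and Petrov over to the Q-CPD. Over a field, it proves Kruskal's theorem without the permutation lemma, matroid theory or eigenvalues.
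\end{abstract}

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$\bbR$, $\bbH$ & real numbers, quaternions\\
$\bfa_f$, $\bfA_S$ & column $f$ of $\bfA$; submatrix of the columns indexed by $S$\\
$\bfA^\T$ & transpose, without conjugation\\
$\rrank$, $\lrank$, $\rank$ & right, left and real column rank\\
$\rkrank$, $\lkrank$, $\krank$ & right, left and real Kruskal rank\\
$\cpd{\bfA,\bfB,\bfC}$ & tensor with factor matrices $\bfA$, $\bfB$, $\bfC$\\
\bottomrule
\end{tabular}
\caption{Main symbols.}
\end{table}

\section{Introduction}

Quaternion arrays store three- or four-component measurements, such as color or polarization, with one scalar per sample. Flamant, Luciani, Miron and Zniyed \cite{FLMZ} built a multilinear theory of these arrays and introduced the Q-CPD $\tens{T}=\cpd{\bfA,\bfB,\bfC}$, in which $\bfA$ and $\bfC$ are quaternion matrices, $\bfB$ is real, and each has $F$ columns. Their main uniqueness theorem \cite[section 4.3]{FLMZ} lists five sufficient conditions. For $F\geq2$, each of them implies
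\begin{equation}\label{eq:kruskal}
\rkrank(\bfA)+\krank(\bfB)+\lkrank(\bfC)\geq 2F+2 .
\end{equation}
Their proof passes to a complex tensor, transfers ranks and Kruskal ranks to complex adjoint matrices, and then applies five uniqueness results of De Lathauwer \cite{DL} for rank-$(L,L,1)$ decompositions. A slice-based uniqueness condition for related quaternion models appears in \cite{Miao}.

For real factors, \eqref{eq:kruskal} is the condition of Kruskal \cite{Kruskal}, so a self-contained proof must in particular prove Kruskal's theorem. Several proofs are known over fields. Kruskal's own, streamlined in \cite{SS,Landsberg}, rests on his permutation lemma. Rhodes \cite{Rhodes} combines projections with simultaneous diagonalization. More recent proofs use decomposition algorithms \cite{BSS}, irreducible components of contraction varieties \cite{BL}, or generic contractions and a formula of Lov\'asz \cite{Sivan}.

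The closest work is that of Lovitz and Petrov \cite{LP}. They deduce a generalization of Kruskal's theorem, by a brief count, from a \emph{splitting theorem} for product tensors, which they prove using ear decompositions of connected matroids. (Its two-factor case is closely related to the Kneser theorem for codes of Mirandola and Z\'emor \cite{MZ}.) We follow their plan. Over a field, Proposition~\ref{prop:minimal} below is a consequence of \cite[Corollary 10]{LP}, in a form going back to a conjecture of Lovitz \cite{Lovitz}. Likewise, Theorem~\ref{thm:subset} and its counting proof are the quaternion version of the third-order case of \cite[Theorem 2]{LP}. The device of projecting one mode and regrouping the terms into minimal vanishing sums is already used for special cases in \cite{Lovitz}.

The contributions of this paper are twofold: \emph{(i)} we show that, after projecting out a single column, Sylvester's inequality reassembles the resulting groups with no loss, so that one short induction replaces the splitting theorem and its matroid proof; \emph{(ii)} since this step works over $\bbH$, we obtain the whole theorem of \cite{FLMZ}, and a more general criterion, with no passage to complex tensors. To our knowledge the step in \emph{(i)} is new. No result of the papers above is used in the proofs.

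Section~\ref{sec:prelim} contains the linear algebra that we need. Section~\ref{sec:qcpd} defines the Q-CPD and proves the uniqueness theorems. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quaternions}

We use two facts about $\bbH$: every nonzero quaternion is invertible, and real numbers commute with all quaternions. Matrix products are always the ordinary ones, $(\bfX\bfY)_{ik}=\sum_j X_{ij}Y_{jk}$, called direct products in \cite{FLMZ}. Bases, dimension and the rank--nullity theorem work for left and right vector spaces over $\bbH$ as they do over a field \cite{Rodman}.

\subsection{Quaternion linear algebra}

\begin{definition}[Ranks and Kruskal ranks]
Let $\bfX$ be a quaternion matrix with columns $\bfx_1,\dots,\bfx_n$. Its right rank $\rrank\bfX$ is the dimension of the space of combinations $\sum_f\bfx_fq_f$, $q_f\in\bbH$. Its right Kruskal rank $\rkrank(\bfX)$ is the largest $k\leq n$ such that any $k$ columns are right linearly independent. The left versions $\lrank\bfX$ and $\lkrank(\bfX)$ use the combinations $\sum_fq_f\bfx_f$. For real matrices, $\rank$ and $\krank$ have their usual meaning.
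\end{definition}

Two standard properties hold, where $\bfX$ has $n$ columns and $\bfY$ has $n$ rows:
\begin{align}
\rrank\bfX^\T&=\lrank\bfX,\label{eq:transpose}\\
\rrank(\bfX\bfY)&\geq\rrank\bfX+\rrank\bfY-n.\label{eq:sylvester}
\end{align}
For \eqref{eq:transpose}, note that both sides equal the least inner dimension of a factorization $\bfX^\T=\bfU\bfV$, read by columns or by rows. For Sylvester's inequality \eqref{eq:sylvester}, restrict the right linear map $\mathbf{y}\mapsto\bfX\mathbf{y}$, whose kernel has dimension $n-\rrank\bfX$, to the right column span of $\bfY$.

We will apply \eqref{eq:sylvester} in the following form.

\begin{lemma}[Sylvester's inequality for blocks]\label{lem:blocks}
Let $\bfA$ and $\bfC$ be quaternion matrices with $n$ columns, let $\lambda_1,\dots,\lambda_n\in\bbR$, and let $S_1,\dots,S_p$ partition $\{1,\dots,n\}$. If the matrices $\bfM_j=\sum_{f\in S_j}\lambda_f\bfa_f\bfc_f^\T$ are all nonzero and sum to zero, then
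\[
\rrank\bfA+\lrank\bfC\leq\sum_{j=1}^p\bigl(\rrank\bfA_{S_j}+\lrank\bfC_{S_j}-1\bigr).
\]
\end{lemma}

\begin{proof}
Let the columns of $\bfU_j$ be a basis of the right column span of $\bfA_{S_j}$, and those of $\bfV_j$ a basis of the left column span of $\bfC_{S_j}$. Expanding $\bfa_f$ and $\bfc_f$ in these bases gives $\bfM_j=\bfU_j\bfK_j\bfV_j^\T$ for some matrix $\bfK_j\neq0$. Put $\bfU=[\bfU_1\cdots\bfU_p]$, $\bfV=[\bfV_1\cdots\bfV_p]$ and $\bfK=\diag(\bfK_1,\dots,\bfK_p)$. Then $\bfU\bfK\bfV^\T=0$, while $\rrank\bfU=\rrank\bfA$, $\rrank\bfK\geq p$ and, by \eqref{eq:transpose}, $\rrank\bfV^\T=\lrank\bfC$. Applying \eqref{eq:sylvester} twice,
\[
0\geq\rrank\bfA+p+\lrank\bfC-\sum_j\rrank\bfA_{S_j}-\sum_j\lrank\bfC_{S_j}.\qedhere
\]
\end{proof}

\section{Quaternion Canonical Polyadic Decomposition}\label{sec:qcpd}

\subsection{Definition}

For factor matrices $\bfA\in\bbH^{N_1\times F}$, $\bfB\in\bbR^{N_2\times F}$ and $\bfC\in\bbH^{N_3\times F}$, the tensor $\tens{T}=\cpd{\bfA,\bfB,\bfC}$ has entries
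\[
\mathcal{T}_{i_1i_2i_3}=\sum_{f=1}^FA_{i_1f}B_{i_2f}C_{i_3f}.
\]
This expression is a Q-CPD of $\tens{T}$ with the $F$ \emph{terms} $\cpd{\bfa_f,\bfb_f,\bfc_f}$. A term is zero exactly when one of its three vectors is zero. Because $\bfB$ is real, the lateral slices are
\begin{equation}\label{eq:slices}
\mathbf{T}_{:i:}=\sum_{f=1}^FB_{if}\,\bfa_f\bfc_f^\T,\qquad i=1,\dots,N_2.
\end{equation}

\begin{definition}[Uniqueness of the Q-CPD]\label{def:unique}
The Q-CPD $\cpd{\bfA,\bfB,\bfC}$ is \emph{unique} if every Q-CPD $\cpd{\tilde\bfA,\tilde\bfB,\tilde\bfC}$ of the same tensor with $G\leq F$ terms has $G=F$ and, after a common permutation of its columns, satisfies
\[
\tilde\bfa_f=\bfa_f\alpha_f,\qquad\tilde\bfb_f=\beta_f\bfb_f,\qquad\tilde\bfc_f=\gamma_f\bfc_f,\qquad\alpha_f\beta_f\gamma_f=1
\]
for some $\alpha_f,\gamma_f\in\bbH$ and $\beta_f\in\bbR$, $f=1,\dots,F$.
\end{definition}

This is the definition of \cite[section 4.3]{FLMZ}, written column by column. Allowing $G<F$ makes it include the assertion that the tensor has rank $F$. The scalings are exactly the ambiguities of a single term.

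\begin{lemma}[Ambiguities of one term]\label{lem:term}
If $\cpd{\bfa,\bfb,\bfc}=\cpd{\tilde\bfa,\tilde\bfb,\tilde\bfc}$ is a nonzero term, then $\tilde\bfa=\bfa\alpha$, $\tilde\bfb=\beta\bfb$ and $\tilde\bfc=\gamma\bfc$, with $\alpha,\gamma\in\bbH$, $\beta\in\bbR$ and $\alpha\beta\gamma=1$.
\end{lemma}

\begin{proof}
Pick a nonzero entry $a_ib_jc_k=\tilde a_i\tilde b_j\tilde c_k$. Letting one of the three indices vary at a time gives $\tilde\bfa=\bfa\alpha$, $\tilde\bfb=\beta\bfb$ and $\tilde\bfc=\gamma\bfc$ for some quaternions $\alpha,\beta,\gamma$, and $\beta=\tilde b_j/b_j$ is real. Substituting into the chosen entry and cancelling gives $\alpha\beta\gamma=1$.
\end{proof}

\subsection{Minimal vanishing sums}

A nonempty sum of terms is a \emph{minimal vanishing sum} if it is zero and no nonempty proper subsum is zero. A single zero term counts as one. Every vanishing sum can be partitioned into minimal vanishing sums: remove a smallest nonempty vanishing subsum and repeat. The next proposition is the heart of the proof.

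\begin{proposition}[Ranks in a minimal vanishing sum]\label{prop:minimal}
Let $\bfA,\bfC$ be quaternion matrices and $\bfB$ a real matrix, each with $n$ columns. If $\cpd{\bfA,\bfB,\bfC}$ is a minimal vanishing sum, then
\[
\rrank\bfA+\rank\bfB+\lrank\bfC\leq n+1.
\]
\end{proposition}

\begin{proof}
We use induction on $n$. If $n=1$, one of the three vectors is zero and the bound holds.

Let $n\geq2$. By minimality $\bfb_1\neq0$. Choose a real vector $\bfx$ with $\bfx^\T\bfb_1=1$, and project out $\bfb_1$:
\[
\bfB'=(\bfI-\bfb_1\bfx^\T)\bfB,\qquad\text{that is,}\qquad\bfb_f=\bfb'_f+\lambda_f\bfb_1\quad\text{with }\lambda_f=\bfx^\T\bfb_f.
\]
By \eqref{eq:slices}, the slices of $\cpd{\bfA,\bfB',\bfC}$ are real combinations of those of $\cpd{\bfA,\bfB,\bfC}$, so $\cpd{\bfA,\bfB',\bfC}=0$. Partition this new sum into minimal vanishing sums, with index sets $S_1,\dots,S_p$. Since $\bfb_1'=0$, one of these sets is $\{1\}$. Hence every $S_j$ is a proper subset of $\{1,\dots,n\}$, and by induction
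\begin{equation}\label{eq:one}
\rrank\bfA_{S_j}+\rank\bfB'_{S_j}+\lrank\bfC_{S_j}\leq|S_j|+1.
\end{equation}

Now put $\bfM_j=\sum_{f\in S_j}\lambda_f\bfa_f\bfc_f^\T$. As $\cpd{\bfA_{S_j},\bfB'_{S_j},\bfC_{S_j}}=0$, the original subsum $\cpd{\bfA_{S_j},\bfB_{S_j},\bfC_{S_j}}$ has slices $B_{i1}\bfM_j$, $i=1,\dots,N_2$. These subsums are nonzero by minimality, they add up to zero, and $\bfb_1\neq0$. So the matrices $\bfM_j$ are nonzero and add up to zero, and Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:two}
\rrank\bfA+\lrank\bfC\leq\sum_j\bigl(\rrank\bfA_{S_j}+\lrank\bfC_{S_j}-1\bigr).
\end{equation}
Finally, every column of $\bfB$ lies in the span of $\bfb_1$ and the columns of $\bfB'$, so
\begin{equation}\label{eq:three}
\rank\bfB\leq1+\sum_j\rank\bfB'_{S_j}.
\end{equation}
Adding \eqref{eq:two} and \eqref{eq:three} and using \eqref{eq:one}, the sum of the three ranks is at most $1+\sum_j|S_j|=n+1$.
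\end{proof}

\subsection{Uniqueness of the Q-CPD}

Proposition~\ref{prop:minimal} yields a criterion in terms of ordinary ranks, by the count of \cite{LP}.

\begin{theorem}[Rank criterion]\label{thm:subset}
Let $\bfA\in\bbH^{N_1\times F}$, $\bfB\in\bbR^{N_2\times F}$ and $\bfC\in\bbH^{N_3\times F}$ have no zero columns. Suppose that
\begin{equation}\label{eq:subset}
\rrank\bfA_S+\rank\bfB_S+\lrank\bfC_S\geq2|S|+2
\end{equation}
for every $S\subseteq\{1,\dots,F\}$ with $|S|\geq2$. Then the Q-CPD $\cpd{\bfA,\bfB,\bfC}$ is unique.
\end{theorem}

\begin{proof}
Take a second Q-CPD of the same tensor with $G\leq F$ terms. Subtract it from the first, absorbing the signs in $\tilde\bfA$, and partition the resulting $F+G$ terms into minimal vanishing sums. Suppose that one of these has $s$ terms from the first decomposition and $t$ from the second.
\begin{itemize}
\item If $s\geq2$, then \eqref{eq:subset} and Proposition~\ref{prop:minimal} give $2s+2\leq s+t+1$, so $t>s$.
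\item If $s\leq1$, then $t\geq1$, because the sum is nonempty and the terms of the first decomposition are nonzero.
\end{itemize}
Thus $t\geq s$, with equality only when $s=t=1$. The numbers $t$ add up to $G$ and the numbers $s$ add up to $F\geq G$, so $s=t=1$ in every part. The two decompositions therefore have the same terms up to order, and Lemma~\ref{lem:term} supplies the scalings.
\end{proof}

We now deduce the theorem of Flamant, Luciani, Miron and Zniyed. As usual, a matrix without proportional columns is understood to have no zero column. For $F\geq2$ this is automatic. For $F=1$ it only excludes the zero tensor, which does not have rank one.

\begin{theorem}[Kruskal-type conditions \cite{FLMZ}]\label{thm:main}
Let $\bfA\in\bbH^{N_1\times F}$, $\bfB\in\bbR^{N_2\times F}$ and $\bfC\in\bbH^{N_3\times F}$. The Q-CPD $\cpd{\bfA,\bfB,\bfC}$ is unique under any one of the following conditions:
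\begin{enumerate}
\item $\rrank\bfA=\lrank\bfC=F$ and $\bfB$ has no proportional columns;
\item $\krank(\bfB)=F$ and $\rkrank(\bfA)+\lkrank(\bfC)\geq F+2$;
\item $\rkrank(\bfA)=F$ and $\krank(\bfB)+\lkrank(\bfC)\geq F+2$;
\item $\lkrank(\bfC)=F$ and $\rkrank(\bfA)+\krank(\bfB)\geq F+2$;
\item $\rkrank(\bfA)+\krank(\bfB)+\lkrank(\bfC)\geq2F+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 1 with $F=1$ describes a single nonzero term, to which Theorem~\ref{thm:subset} applies directly. In all other cases \eqref{eq:kruskal} holds; under condition 1 this is because $\rkrank(\bfA)=\lkrank(\bfC)=F$ and $\krank(\bfB)\geq2$.

Let $k_1\leq k_2\leq k_3\leq F$ be the three Kruskal ranks in increasing order. By \eqref{eq:kruskal}, $k_1\geq2$, so no column is zero. If $|S|=s\geq2$, the left side of \eqref{eq:subset} is at least $\sum_{d=1}^3\min(k_d,s)$. When $k_2\geq s$, this is at least $2+s+s$. When $k_2<s$, it equals
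\[
k_1+k_2+\min(k_3,s)\geq k_1+k_2+k_3-(F-s)\geq F+s+2\geq2s+2.
\]
Hence Theorem~\ref{thm:subset} applies.
\end{proof}

\begin{remark}
In \cite{FLMZ}, condition 5 also requires $N_1N_3\geq F$. We did not use this, and it is in fact redundant: \eqref{eq:kruskal} forces $N_1+N_3\geq F+2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:subset} is strictly more general than Theorem~\ref{thm:main}. With $\bfe_1,\bfe_2,\bfe_3$ the standard basis of $\bbR^3$, take $\bfA=[\bfe_1,\bfe_2,\bfe_3,\bfe_1+\bfe_2]$, $\bfB=[\bfe_1,\bfe_2,\bfe_3,\bfe_2+\bfe_3]$ and $\bfC=\bfI_4$. The left side of \eqref{eq:subset} is at least $6$, $8$ and $10$ for $|S|=2$, $3$ and $4$, respectively. The Kruskal ranks add up to $8<10$, so all five conditions fail.
\end{remark}

\begin{remark}
The proofs remain valid word for word when $\bbH$ is replaced by any division ring and $\bbR$ by a subfield of its center. Taking both to be the same field gives Kruskal's theorem and the third-order case of the Lovitz--Petrov criterion.
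\end{remark}

\section{Conclusion}\label{sec:conclusion}

All five uniqueness conditions for the third-order Q-CPD follow from one bound on the factor ranks of a minimal vanishing sum. That bound is proved by projecting out one column of the real factor, applying induction to the pieces, and joining them with Sylvester's inequality. The argument does not require the entries of the two outer factors to commute, so the quaternion theorem takes no more work than the real or complex one.

\end{document}
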